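# PERCOLATION OF WAVELET EXTREMA TO SCALE ZERO FOR SMOOTH COMPACTLY SUPPORTED WAVELETS IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singularities are commonly located by following the extrema of a continuous wavelet transform towards fine scales. For derivatives of the Gaussian, the maximum principle guarantees that this can be done, but the argument does not apply to compactly supported wavelets. We study an arbitrary square integrable signal observed in Gaussian white noise and an arbitrary compactly supported wavelet of class $C^4$. Almost surely, every curve of critical points of the transform has finite length, and is either a closed loop or an arch whose two ends converge at scale zero. As the scale decreases, the proportion of modulus maxima joined to scale zero by such a curve converges to a constant. This constant depends only on the wavelet and lies strictly between 0 and 1. For a jump or a cusp of order $\alpha$ satisfying a sign condition, one of the curves created by the singularity crosses the noise and ends within $\mathcal O_p(n^{-1/(2\alpha+1)})$ of it. The results apply to B-spline wavelets of sufficiently high degree.

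**Mathematics Subject Classification.** 62G08, 60G60, 60K35, 42C40.

## 1. Introduction

Many methods for finding the landmarks of a noisy curve proceed from coarse to fine. A feature is detected at a scale where it stands out from the noise, and is then located by tracking it through smaller scales. In the work of Mallat and Hwang [14], the tracked features are the modulus maxima of a continuous wavelet transform. Chaudhuri and Marron [9] take a similar view of the extrema of kernel smoothers. Tracking makes sense only if these points lie on connected curves that reach the finest scales.

For derivatives of the Gaussian, this property follows from the heat equation (Yuille and Poggio [20], Babaud *et al.* [4], Hummel and Moniot [11]). A weaker form holds for the Poisson kernel, whose transforms are harmonic (see Duits *et al.* [10]). On a discrete set of scales one can also use variation diminishing kernels (see Lindeberg [13]). None of these kernels has compact support.

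In statistical work compact support is valuable, because it makes distant coefficients independent. Bigot [8] therefore estimates singularities with B-spline wavelets, and relies on simulations and on the discrete theory of Wang and Lee [19] for the propagation of their maxima. He points out that little is known about maxima lines in the compactly supported case. He also identifies the lack of connected curves reaching fine scales as the obstacle to a theory of his method.

This paper shows that, in white noise, such curves exist for every compactly supported wavelet of class $C^4$. They carry a positive proportion of the modulus maxima, they have finite length, and they converge at scale zero. The proportion is never equal to one, because closed loops always occur. Under a sign condition, one of the curves created by a singularity reaches scale zero with probability tending to one.

The question is one of percolation for the nodal lines of a Gaussian field. In the Euclidean plane, the nodal lines of regular, ergodic, positively correlated fields are bounded (Alexander [2]; see also Beffara and Gayet [5]). Without positive correlation, Muirhead, Rivera and Vanneuville [15] have shown for a large class of fields that zero is the critical level. The time-scale plane is hyperbolic, as is apparent in the study of analytic wavelets by Abreu *et al.* [1], and in hyperbolic geometry infinite clusters of both signs can coexist (Benjamini and Schramm [7]).

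The known methods do not cover our field. Those of [7] use a unimodular group of symmetries, whereas we only have the affine group, which is amenable and not unimodular. The nonunimodular theory of Hutchcroft [12] concerns Bernoulli percolation. Here the covariance changes sign, so the FKG inequality is not available, and no two overlapping ranges of the noise can be treated as independent, however different their scales.

Our proof has two main steps. First, the noises on the two sides of a point are independent, and we deduce that no curve passes from one side to the other and escapes to infinity on both. It follows that long, low arcs are sparse among the scales. Second, the mean depth of an arc over dyadic intervals satisfies a submartingale inequality. If percolation failed, one long, low arc would then force many independent rare events, and a Peierls count rules this out.

Section 2 introduces the extremal curves of a wavelet transform. The results are stated in Section 3 and applied to B-splines in Section 4. Section 5 discusses their scope. All proofs are in the appendix.

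## 2. Wavelets and extremal curves

### 2.1. Modulus maxima and the extremal set

Throughout the paper the wavelet satisfies the following condition.

**Assumption 2.1.** *The function $\psi$ is real, of class $C^4$, not identically zero, and supported in $[-1,1]$.*

Let $r\ge0$ be the smallest integer such that $\int u^r\psi(u)\,du\neq0$. The case $r=0$, where $\psi$ is a smoothing kernel, is allowed. Put $\varphi=-\psi'$. For a locally square integrable $g$ and $(x,s)\in\mathbb H=\mathbb R\times(0,\infty)$, define
$$W_g(x,s)=\int \frac1{\sqrt s}\,\psi\Big(\frac{u-x}s\Big)g(u)\,du,\qquad V_g(x,s)=s\,\partial_xW_g(x,s)=\int \frac1{\sqrt s}\,\varphi\Big(\frac{u-x}s\Big)g(u)\,du .$$
A *modulus maximum* at scale $s$ is a local maximum of $|W_g(\cdot,s)|$ that is strict on at least one side. All modulus maxima belong to the *extremal set* $\{V_g=0\}$. We draw the scale vertically, so "low" means "at a fine scale".

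### 2.2. Loops, arches and propagation

When $0$ is a regular value of $V_g$, each connected component of the extremal set is a circle or a properly embedded line in $\mathbb H$. We call the components *curves*. An *arc* is a compact piece of a curve. A *half-curve* is the part of a non-closed curve between a point and one of its two ends. Lengths are Euclidean.

A closed curve is a *loop*. An *arch* is a curve whose two ends converge to points of the axis $s=0$, called its *feet*. A modulus maximum at scale $s$ *propagates* if it is the starting point of a half-curve that otherwise lies at scales smaller than $s$ and converges to a point of the axis.

Such a half-curve may have folds, where maxima of $W_g(\cdot,s)$ turn into minima. Propagation thus means that following the connected curve of critical points leads to scale zero. It does not require the curve to be a graph over the scale.

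## 3. Propagation of the maxima of a signal observed with noise

### 3.1. The white noise model

We observe
$$Y(dx)=f(x)\,dx+\tau B(dx),\tag{3.1}$$
where $f\in L^2(\mathbb R)$, $\tau>0$, and $B$ is a two-sided standard Brownian motion. As in [8], the transform of the noise is computed on the whole line. Thus $W_Y=W_f+\tau W$ and $V_Y=V_f+\tau V$, where $W$ and $V$ are obtained by replacing $g(u)\,du$ with $B(du)$.

### 3.2. Shape of the extremal curves

**Theorem 3.1.** *Let $\psi$ satisfy Assumption 2.1, and fix $f\in L^2(\mathbb R)$ and $\tau>0$.*

*(i) Almost surely, $0$ is a regular value of $V_Y$, and every curve of $\{V_Y=0\}$ has finite length and is a loop or an arch.*

*(ii) Among the modulus maxima of $W_Y(\cdot,s)$ in $[0,1]$, the proportion that propagate converges in probability, as $s\to0$, to a constant $p(\psi)$ depending only on $\psi$, and*
$$0<p(\psi)<1 .$$
*The proportion that propagate along a half-curve of length at most $Ks$ converges in probability to a constant $p_K(\psi)$, and $p_K(\psi)\uparrow p(\psi)$ as $K\to\infty$.*

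*(iii) There is a constant $C=C(\psi)$ with the following property. Almost surely, for all sufficiently small $s$, every arc that lies at scales at most $s$ and meets $[0,1]\times(0,s]$ has horizontal extent at most $Cs\log(1/s)$.*

A typical propagating maximum is therefore within a distance of order $s$ from its foot. By (iii), this holds for all of them simultaneously, up to a logarithmic factor.

### 3.3. The curves created by a singularity

We now take $\tau=\sigma/\sqrt n$, with $\sigma>0$ fixed and $n\to\infty$. We assume that $f$ has a jump or a cusp at $x_0$.

**Assumption 3.1.** *As $u\to0$, $f(x_0+u)=P(u)+F(u)+o(|u|^\alpha)$. Here $\alpha\ge0$, $P$ is a polynomial of degree at most $r$, $F(u)=a_+u^\alpha$ for $u>0$, and $F(u)=a_-|u|^\alpha$ for $u<0$.*

By homogeneity, $V_F(x,s)=s^{\alpha+1/2}v(x/s)$, where $v(y)=\int F(y+u)\varphi(u)\,du$. The zeros of $v$ give the directions of the extremal lines of $F$. We require the outermost signs of $v$ to be opposite.

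**Assumption 3.2.** *After replacing $f$ by $-f$ if necessary, there are $y_-<y_+$ such that $v(y_-)<0<v(y_+)$, $v\le0$ on $(-\infty,y_-]$, and $v\ge0$ on $[y_+,\infty)$.*

Let $h_n=(\sigma^2/n)^{1/(2\alpha+1)}$. This is the scale below which the noise dominates the singularity.

**Theorem 3.2.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold, and let $s_n\to0$ with $s_n/h_n\to\infty$. Start from each critical point of $W_Y(\cdot,s_n)$ in $[x_0+y_-s_n,\,x_0+y_+s_n]$ and follow its curve in the direction of finer scales. Let $A_n(K)$ be the event that*

- *at least one of these paths never returns to the scale $s_n$;*
- *every path that does not return converges to a foot $\hat x$ with $|\hat x-x_0|\le Kh_n$.*

*Then $\lim_{K\to\infty}\liminf_{n\to\infty}P(A_n(K))=1$.*

The tracking uses neither $\alpha$ nor a stopping scale. The estimator of [8], which is studied under different assumptions, stops above the noise and loses a power of $n$ with respect to $h_n$.

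## 4. The example of B-spline wavelets

Let $\theta$ be the B-spline of degree $q$, rescaled to have support $[-1,1]$, and let $\psi=(-1)^r\theta^{(r)}$. Assumption 2.1 holds if $q\ge r+5$. This includes the choice $q=10$, $r\le4$ made in the simulations of [8]. Assumption 3.2 is then a condition on the parity of $r$.

**A jump.** If $\alpha=0$ and $a_+\ne a_-$, then $v(y)=(a_+-a_-)\psi(-y)$. Near $u=\pm1$, the function $\theta$ is a positive multiple of $(1\mp u)^q$. Hence Assumption 3.2 holds for odd $r$, and the error of the foot is $\mathcal O_p(1/n)$.

**A cusp.** Suppose that $\alpha$ is not an integer. For $|y|>1$ we have $v(y)=\int F^{(r+1)}(y+u)\theta(u)\,du$. Up to a common nonzero factor, this has the sign of $a_+$ for $y>1$ and the sign of $(-1)^{r+1}a_-$ for $y<-1$. Hence Assumption 3.2 holds if $(-1)^ra_+a_->0$. In particular it holds for $|x-x_0|^\alpha$ with $r=2$, which covers the three singularities of the test signal $f_3$ of [8].

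## 5. Some remarks and related problems

The proof that $p(\psi)>0$ is by contradiction and gives no numerical bound. We expect that $p(\psi)\to1$ for B-splines of increasing degree, but we do not prove this. Compact support is used through exact independence, most essentially in Lemma 2, so wavelets that merely decay fast would need a further argument.

Theorem 3.2 concerns the tracking step of an estimation procedure. The critical points from which tracking starts must be selected at a coarse scale, for instance by thresholding as in [8].

## Appendix

Until further notice $f=0$ and $\tau=1$, and curves are those of $\mathcal Z=\{V=0\}$.

### A.1. Preliminary facts

**(F1) Invariance and independence.** The law of $(W,V)$ is invariant under the maps $(x,s)\mapsto(ax+b,as)$, $a>0$, and under a global change of sign. The values at $(x,s)$ depend only on the noise in $[x-s,x+s]$.

Translations and dilations act on $L^2(\mathbb R)$ by unitary groups that tend weakly to zero, so they act on white noise as mixing flows. The same holds for dilations of the noise on either half-line, and for finite products of these flows.

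**(F2) Regularity.** Integration by parts shows that $V$ is $C^2$. The vector $(V,\nabla V)$ at $(0,1)$ has kernels $\varphi$, $-\varphi'$ and $-\varphi/2-u\varphi'$. These are linearly independent, since a nontrivial equation $(b_0+b_1u)\varphi'+b_2\varphi=0$ has no nonzero smooth solution with compact support.

Bulinskaya's lemma and the Kac–Rice formulas [3, Chaps. 3 and 6] then give the following. Almost surely $0$ is a regular value of $V$. The length of $\mathcal Z$ in a compact subset of $\mathbb H$ has finite mean. On any fixed straight line the zeros of $V$ are almost surely simple, and their number in a compact subset of $\mathbb H$ has finite mean.

By (F1), the zeros at height $s$ have intensity $c_0/s$, and a vertical line carries on average $c_1$ zeros per octave, with $c_0,c_1<\infty$.

**(F3) Shifts.** By the Cameron–Martin theorem, adding $g\in L^2$ to the noise gives an equivalent law, at total variation distance at most $\|g\|_2$. Suppose that, with positive probability, $(W+\lambda W_g,V+\lambda V_g)$ has a given property for some integer $\lambda$. Then $(W,V)$ has that property with positive probability. Severo [18] makes a similar use of shifts.

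Fix a bounded box in $\mathbb H$. We use two functions, truncated outside a large interval and with suitable signs.

- For $g=\pm u^{r+1}$, we have $V_g=cs^{r+3/2}$ in the box, with $c>0$.
- For $g=\pm u^r$, we have $V_g=0$ and $W_g=cs^{r+1/2}$ in the box, with $c>0$.

**(F4) Mass transport.** If the law of a random nonnegative measure $m$ on $\mathbb R^2$ is invariant under diagonal translations, then
$$E\,m([0,1)\times\mathbb R)=E\,m(\mathbb R\times[0,1)).$$
This follows by summing over unit squares. It is the simplest case of the principle in [6]. We apply it in the variable $x$ and in the variable $\log s$.

**(F5) Plane topology** (see [16]). Let $C$ be a compact subset of a closed rectangle. Either a path in the rectangle joins the top side to the bottom side and avoids $C$, or a connected subset of $C$ meets both vertical sides. The same holds with the two pairs of sides exchanged. Any two points of a connected subset of $\mathcal Z$ are joined by an arc in that subset.

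### A.2. Curves of infinite length

**Lemma 1.** *Almost surely:*

*(a) no curve has an end along which $s\to\infty$;*

*(b) every curve whose projection on the $x$-axis is not the whole line has finite length.*

*Proof.* (a) For each such end whose curve meets the height $s$, mark the last point at height $s$ on the way to that end. Counted with multiplicity, the marks have intensity $\lambda(s)\le2c_0/s$. An end marked at height $s$ is also marked at every height $S>s$. By (F4), $\lambda(s)\le\lambda(S)\le 2c_0/S$, so $\lambda(s)=0$. Every such end meets some integer height, which proves (a).

(b) Let $\mathcal C$ be the class of curves whose height attains its maximum on a nonempty compact set. For $\gamma\in\mathcal C$, let $a(\gamma)$ be the leftmost point of that set. Define
$$m(A,A')=E\sum_{\gamma\in\mathcal C}\mathbb 1_{a(\gamma)\in A}\,\mathrm{length}(\gamma\cap A'),$$
and put $H_j=\mathbb R\times[2^j,2^{j+1})$ and $Q_j=[0,2^j)\times[2^j,2^{j+1})$. For $d\ge0$, we use in turn (F4), translation invariance, and dilation by $2^d$:
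$$m(Q_0,H_{-d})=m\big(H_0,\,[0,1)\times[2^{-d},2^{1-d})\big)=2^d\,m(H_0,Q_{-d})=m(H_d,Q_0).$$
Summing over $d$ gives $m(Q_0,\mathbb H)\le E\,\mathrm{length}(\mathcal Z\cap Q_0)<\infty$. By invariance, all curves of $\mathcal C$ have finite length almost surely.

Now consider the curves for which $\xi(\gamma)=\inf\{x:(x,s)\in\gamma\}$ is finite. Curves with a finite supremum are treated in the same way. By (F4),
$$E\sum_\gamma\mathbb 1_{\xi(\gamma)\in[0,1)}\,\mathrm{length}(\gamma\cap H_j)\le E\,\mathrm{length}\big(\mathcal Z\cap([0,1)\times[2^j,2^{j+1}))\big)<\infty .$$
So each such curve has finite length in every strip $H_j$.

Suppose that along one of its ends the height tends neither to $0$ nor to $\infty$. Then the end returns to a compact range of heights at points with $|x|\to\infty$. This gives infinite length in a finite union of strips, which is impossible. By (a), either the curve is a loop or its height tends to $0$ at both ends. In both cases it belongs to $\mathcal C$. $\square$

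**Lemma 2.** *Fix a vertical line. Almost surely, every curve of infinite length meets it infinitely often.*

*Proof.* Take the line $x=0$. Call a curve *transversal* if its projection is $\mathbb R$ and it meets this line finitely often. By Lemma 1(b), it suffices to show that there is no transversal curve. Suppose that one exists with positive probability. By ergodicity of the dilations, one then exists almost surely.

*Step 1: the ends of a transversal curve.* Let $M=\{|x|\le s\}$, which is bounded by the rays $x=\pm s$. Let each zero on these rays that belongs to a transversal curve send unit mass to the highest point of that curve on $x=0$. By (F4) in $\log s$, each point receives finite mass. So a transversal curve $\Gamma$ meets the rays finitely often.

Each end of $\Gamma$ therefore stays eventually in one of the four sectors cut out by the rays and the line $x=0$. Along one end $x$ is unbounded above, and along the other it is unbounded below. An end contained in $M$ with unbounded $x$ would have $s\to\infty$, contrary to Lemma 1(a). Hence one end lies in $\{x>s\}$, the other lies in $\{x<-s\}$, and $\Gamma\cap M$ is compact.

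*Step 2: trapping.* The curve $\Gamma$ separates $\mathbb H$ into two components. It crosses $x=0$ transversally, an odd number of times. Hence the part of $M$ lower than all points of $\Gamma\cap M$ and the part higher than all these points lie on opposite sides of $\Gamma$.

Consider the supremum, over transversal $\Gamma$, of the lowest height of $\Gamma\cap M$. It is positive and its law is invariant under dilations, so it equals $\infty$. Likewise, the infimum of the largest heights is $0$. Consequently, for each $b>0$ there is a random $S<\infty$ such that
$$\begin{aligned}&\text{curves meeting } M\cap\{s\le b\}\text{ avoid } M\cap\{s\ge S\},\\ &\text{curves meeting } M\cap\{s\ge b\}\text{ avoid } M\cap\{s\le 1/S\}.\end{aligned}\tag{A.1}$$
In particular, every curve meets $x=0$ finitely often. By Lemma 1(b), every curve of infinite length is transversal.

*Step 3: two independent counts.* Let $\Pi_+$ be the set of $t$ such that a half-curve starts at $(e^t,e^t)$, otherwise lies in $\{x>s\}$, and has unbounded $x$. Define $\Pi_-$ symmetrically. The set $\Pi_+$ is a function of the noise $\omega_+$ on $(0,\infty)$, and $\Pi_-$ is a function of the noise $\omega_-$ on $(-\infty,0)$.

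By Steps 1 and 2, each transversal $\Gamma$ gives exactly one point $t_\pm(\Gamma)$ of $\Pi_\pm$, and all points of $\Pi_\pm$ arise in this way. By (A.1), only finitely many terms are nonzero in
$$G=\sum_\Gamma\big(\mathbb 1_{t_+(\Gamma)\le0}-\mathbb 1_{t_-(\Gamma)\le0}\big)\in\mathbb Z .$$
Let $T_t$ be the dilation of the noise that turns $V(x,s)$ into $V(e^tx,e^ts)$. For $t>0$ put $N_\pm(t)=\#(\Pi_\pm\cap(0,t])$. Then
$$N_+(t)-N_-(t)=G\circ T_t-G.\tag{A.2}$$

*Step 4: the counts vanish.* The argument is in the spirit of the theory of cocycles [17]. Let $\omega_\pm'$ be independent copies of $\omega_\pm$. By (A.2), the variable
$$G(\omega_+,\omega_-)-G(\omega_+',\omega_-)-G(\omega_+,\omega_-')+G(\omega_+',\omega_-')$$
is invariant under the product flow, which is ergodic. It is therefore constant. Exchanging $\omega_+$ and $\omega_+'$ changes its sign, so it is zero.

Fixing a typical pair $(\omega'_+,\omega'_-)$, we obtain $G=g_+(\omega_+)-g_-(\omega_-)$ with integer-valued $g_\pm$. Now (A.2) reads
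$$N_+(t)-g_+\circ T_t+g_+=N_-(t)-g_-\circ T_t+g_- .$$
The two sides are independent, so both equal a deterministic integer $c(t)$.

Since $N_+(t+t')=N_+(t)+N_+(t')\circ T_t$, the function $c$ is additive. Thus $c(t)=k\,c(t/k)$ is divisible by every positive integer $k$, and $c(t)=0$. It follows that $g_+\circ T_t-g_+=N_+(t)\ge0$. As $g_+\circ T_t$ and $g_+$ have the same law, $N_+(t)=0$ almost surely. By stationarity $\Pi_+$ is empty, which is a contradiction. $\square$

### A.3. Long, low arcs

A *traverse* of an interval $J=[a,b]$ is an arc of $\mathcal Z$ with one endpoint on $x=a$, the other on $x=b$, and all remaining points in $a<x<b$. Its interior is a connected component of $\mathcal Z\cap\{a<x<b\}$. Any arc whose projection contains $J$ contains a traverse of $J$.

For a traverse $\gamma$ of $J$, let $h_\gamma(x)$ be the largest height of a point of $\gamma$ above $x$. The *depth* of $\gamma$ is
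$$z(\gamma)=\frac1{|J|}\int_J\log_2\frac{|J|}{h_\gamma(x)}\,dx .$$
It is unchanged by translations and dilations.

**Lemma 3.** *Let $N(Z)$ be the number of traverses of $[0,1]$ that lie in $\{s\le1\}$ and have depth less than $Z$. Then $EN(Z)=o(Z)$ as $Z\to\infty$.*

*Proof.* For $0<x<1$ put $I_x=\{x\}\times[2^{-2Z},1]$. Let $N_x(Z)$ count the traverses of $[0,1]$ in $\{s\le1\}$ that meet $I_x$. By Markov's inequality, a traverse counted in $N(Z)$ meets $I_x$ for a set of $x$ of measure at least $1/2$. Hence
$$N(Z)\le2\int_0^1N_x(Z)\,dx .$$
Since $EN_x(Z)\le2c_1Z$, dominated convergence reduces the lemma to $EN_x(Z)=o(Z)$ for fixed $x$.

Give a zero in $I_x$ the weight $1/\#(\gamma\cap I_x)$ if it lies on a traverse $\gamma$ counted in $N_x(Z)$, and the weight $0$ otherwise. The weights sum to $N_x(Z)$.

Call a zero $(x,s)$ *$(K,L)$-good* if one of the following holds:

- its curve has length at most $Ls$;
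- it belongs to an arc of length at most $Ls$ that stays at heights at least $s/L$ and meets the vertical line through $x$ in at least $K$ points.

By Lemma 2, for fixed $K$ every zero on this line is $(K,L)$-good for all large $L$. The zeros that are not good form a stationary process in $\log s$. By dominated convergence, their mean number $\pi_{K,L}$ per octave tends to $0$ as $L\to\infty$.

Consider a good zero with $L2^{-2Z}\le s<\min(x,1-x)/L$. In the first case its curve does not reach the sides of the strip over $[0,1]$, and its weight is $0$. In the second case the arc lies in the open strip, so it is contained in any traverse through the zero, and the weight is at most $1/K$. The remaining heights in $I_x$ cover a number of octaves bounded independently of $Z$. Therefore
$$\limsup_{Z\to\infty}\frac{EN_x(Z)}{2Z}\le\frac{c_1}K+\pi_{K,L}.$$
Let $L\to\infty$ and then $K\to\infty$. $\square$

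The next lemma is deterministic. Put $\varepsilon=2^{-9}$, and let $J^*$ be the interval $J$ enlarged by $\varepsilon|J|$ on each side. A *dyadic tree of size $k$* is a partition of $[0,1]$ obtained by $k$ successive bisections. The $k$ bisected intervals are its *nodes*, and the $k+1$ final intervals are its *leaves*. There are at most $4^k$ such trees.

**Lemma 4.** *Let $\gamma$ be a traverse of $[0,1]$ with $z(\gamma)\ge Z$. Then there are a dyadic tree of size $k\ge2^{z(\gamma)-Z}-1$ and a set $\mathcal J$ of at least $k/8$ of its leaves such that:*

- *the intervals $J^*$, $J\in\mathcal J$, have disjoint interiors;*
- *each $J\in\mathcal J$ has a traverse whose depth lies in $[Z-4,Z)$.*

*Proof.* Starting from $\gamma$, choose for each dyadic interval $J$ a traverse $\gamma_J$ contained in the traverse chosen for its parent. Put $y(J)=z(\gamma_J)-Z$. Passing to a sub-arc can only decrease $h_\gamma$. Hence the two halves $J',J''$ of $J$ satisfy
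$$y(J')+y(J'')\ge2y(J)-2.\tag{A.3}$$

Starting from $[0,1]$, bisect an interval whenever $y(J)\ge0$. The resulting tree is finite, because the height of $\gamma$ is bounded below. Every leaf has $y(J)<0$. *Mark* the leaves with $y(J)\ge-4$.

Let $k(J)$ and $m(J)$ be the numbers of nodes and of marked leaves contained in $J$. We claim that, for every node or leaf $J$,
$$k(J)+1\ge2^{y(J)},\qquad m(J)-\tfrac12k(J)\ge1+\tfrac14y(J).\tag{A.4}$$
Both inequalities hold at marked and at unmarked leaves. At a node, induction, convexity and (A.3) give
$$k(J)+1\ge2^{y(J')}+2^{y(J'')}\ge2^{y(J)}$$
and, since $y(J)\ge0$,
$$m(J)-\tfrac12k(J)\ge2+\tfrac14\big(2y(J)-2\big)-\tfrac12=1+\tfrac12y(J)\ge1+\tfrac14y(J).$$
This proves (A.4). At the root, it gives the stated lower bound on $k$ and shows that at least $k/2$ leaves are marked.

Call a leaf $J$ *crowded* if an adjacent leaf is shorter than $2^{-8}|J|$. The ancestors of that short leaf with lengths $2^{-1}|J|,\dots,2^{-8}|J|$ are then eight nodes that touch $J$ from outside. A node touches at most two leaves from outside. So at most $k/4$ leaves are crowded, and at least $k/4$ leaves are marked and not crowded.

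Number all the leaves from left to right. One parity class contains at least $k/8$ leaves that are marked and not crowded. Take these as $\mathcal J$. For $J\in\mathcal J$, the interval $J^*$ covers at most half of each adjacent leaf. Any two members of $\mathcal J$ are separated by a leaf, so the intervals $J^*$ have disjoint interiors. $\square$

### A.4. Paths of constant sign reach scale zero

A box $J\times(0,b]$ has a *positive descent* if, for every $\delta\in(0,b)$, some path in $J\times[\delta,b]$ joins the heights $b$ and $\delta$ with $V>0$ along it. Negative descents are defined in the same way. Let $\beta(w)$ be the probability that $[0,w]\times(0,1]$ has a positive descent.

**Lemma 5.** *There is $w$ such that $\beta(w)>0$.*

*Proof.* Suppose that $\beta(w)=0$ for all $w$. For $Z\ge16$ and an interval $J$, consider the following events in the box $J\times(0,\varepsilon|J|]$:

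- $E_1(J)$: an arc of $\mathcal Z$ in the box joins the heights $\varepsilon|J|$ and $2^{4-Z}|J|$;
- $E_2(J)$: the box contains a traverse of $J$ with depth in $[Z-4,Z)$.

Their probabilities do not depend on $J$, and they are determined by the noise in $J^*$.

A traverse of depth at least $Z-4$ has a point of height at most $2^{4-Z}|J|$. Hence, if $J$ has any traverse with depth in $[Z-4,Z)$, then $E(J)=E_1(J)\cup E_2(J)$ occurs.

The events $E_1(J)$ decrease with $Z$. Moving an arc of $\mathcal Z$ slightly in the direction of $\nabla V$ gives a path on which $V>0$. So, on the intersection of these events, the box $J^*\times(0,\varepsilon|J|/2]$ has a positive descent. By our supposition, $P(E_1(J))\to0$ as $Z\to\infty$.

The sum of $P(E_2(J))$ over $Z=16,20,\dots,4i$ is at most $EN(4i)$, which is $o(i)$ by Lemma 3. We can therefore fix $Z$ such that $P(E(J))\le2^{-32}$.

Let $\delta\le2^{-Z}$. A traverse of $[0,1]$ in $\{s\le\delta\}$ has depth at least $\log_2(1/\delta)$. Apply Lemma 4, and sum over all trees and all sets $\mathcal J$ of at least $k/8$ leaves whose enlargements have disjoint interiors. For each such choice, the events $E(J)$, $J\in\mathcal J$, are independent. Hence
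$$P\big([0,1]\text{ has a traverse in }\{s\le\delta\}\big)\le\sum_{k\ge2^{-Z}/\delta-1}4^k\,2^{k+1}\,(2^{-32})^{k/8}=\sum_{k\ge2^{-Z}/\delta-1}2^{1-k}.$$
Choose $\delta$ so that the right side is at most $1/2$.

When there is no such traverse, (F5) gives, for every $\delta'<\delta$, a path from the top to the bottom of $[0,1]\times[\delta',\delta]$ that avoids $\mathcal Z$. The sign of $V$ is constant along each path, and one of the two signs occurs for arbitrarily small $\delta'$. So $[0,1]\times(0,\delta]$ has a descent of that sign. By symmetry and scaling, $\beta(1/\delta)\ge1/4$, which is a contradiction. $\square$

Fix $w$ with $\beta=\beta(w)>0$, and let $a\ge1$. We say that there is a *positive bridge at scale 1* if $V>0$ on $[-a-w,a+w]\times\{1\}$ and both boxes
$$[-a-w,-a]\times(0,1],\qquad[a,a+w]\times(0,1]$$
have positive descents. Negative bridges are defined by changing signs, and bridges at other scales by dilation.

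**Lemma 6.** *For each $a\ge1$ and each sign, almost surely there are bridges of that sign at scale $2^j$ for infinitely many $j\ge0$.*

*Proof.* The two descents are independent, so they occur together with probability $\beta^2$. Adding a large multiple of the first shift in (F3) preserves them and makes $V$ positive on the top segment. Thus a positive bridge at scale 1 has positive probability. Symmetry and the ergodicity of dilation by 2 complete the proof. $\square$

### A.5. Proofs of the theorems

**Proof of Theorem 3.1.** The law of $Y/\tau$ is equivalent to that of $B$. Almost sure statements and convergence in probability to a constant are preserved under an equivalent law. It therefore suffices to treat pure noise.

*(i)* Take $a=1$. If there is a bridge at scale $b$, an arc of $\mathcal Z$ starting in $(-b,b)\times(0,b)$ cannot leave the box $[-(1+w)b,(1+w)b]\times(0,b]$. Indeed, it cannot meet the top segment, and it cannot cross the two descents once they are continued below its lowest point. By Lemma 6, every curve is bounded.

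By Lemma 1(b), every curve then has finite length. Each end of a non-closed curve consequently converges. Its limit lies on the axis, because the curve is properly embedded in $\mathbb H$.

*(iii)* For $j\ge1$, divide the line into blocks of length $(w+2)2^{-j}$. Over each block, place a centered box of width $w2^{-j}$ and height $2^{-j}$. These boxes have positive descents independently, each with probability $\beta$. An arc of $\mathcal Z$ at heights at most $2^{-j}$ cannot cross a box that has a descent.

The probability that $[-1,2]$ contains $Lj$ consecutive blocks without a descent is at most $3\cdot2^j(1-\beta)^{Lj}$. This is summable in $j$ for a large integer $L$. The Borel–Cantelli lemma gives (iii).

*(ii)* At a fixed scale, the modulus maxima are almost surely the zeros of $V$ at which $W\,\partial_xV<0$. At scale 1, consider the modulus maxima, those that propagate, and those that propagate with length at most $K$. They form stationary ergodic point processes, with finite intensities $\mu$, $\mu_\infty$ and $\mu_K$. By (i), $\mu_K\uparrow\mu_\infty$.

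The counts in $[0,1]$ at scale $s$ have the same joint law as the counts in $[0,1/s]$ at scale 1. By the ergodic theorem, (ii) follows with $p=\mu_\infty/\mu$ and $p_K=\mu_K/\mu$, once we show that $0<\mu_\infty<\mu$.

*Proof that $\mu_\infty>0$.* With probability $\beta^2$, the box $[1,w+1]\times(0,1]$ has a positive descent and the box $[-w-1,-1]\times(0,1]$ has a negative one. On this event, every path joining the vertical sides of $[-w-1,w+1]\times[\delta,1]$ meets $\mathcal Z$. By (F5), an arc of $\mathcal Z$ joins the top and the bottom of this rectangle.

The top side carries finitely many zeros, so one curve does this for arbitrarily small $\delta$. By (i), that curve is an arch. Follow it from a foot to its first point at height 1. This point is a nondegenerate extremum of $W(\cdot,1)$.

By symmetry, with positive probability some local maximum of $W(\cdot,1)$ is joined to the axis in this way inside a fixed bounded box. The second shift in (F3) leaves $V$ unchanged in the box, and a large multiple of it makes $W$ positive at this maximum. So a propagating modulus maximum exists with positive probability.

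*Proof that $\mu_\infty<\mu$.* We construct a small loop by an argument on Taylor coefficients, of the kind used in [4, 20]. Consider the Hessians of $V_g$ at $(0,1)$, over all $g\in L^2$ for which $V_g$ and $\nabla V_g$ vanish at that point. They form a linear space of symmetric matrices.

Suppose that this space contains no positive definite matrix. By separation, it is orthogonal to a nonzero positive semidefinite matrix $A$. The functional $g\mapsto\mathrm{tr}(A\,\nabla^2V_g(0,1))$ is then a linear combination of $V_g(0,1)$ and the two components of $\nabla V_g(0,1)$. Comparing kernels gives
$$(A_{11}+2A_{12}u+A_{22}u^2)\,\varphi''(u)=(b_0+b_1u)\,\varphi'(u)+b_2\,\varphi(u).$$
The leading coefficient is a nonzero, nonnegative polynomial of degree at most 2, so it has at most one real zero. Since $\varphi$ vanishes near $\pm\infty$, uniqueness for linear differential equations gives $\varphi=0$, a contradiction.

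Hence some $V_g$ vanishes at $(0,1)$ and is positive on a small circle around this point. After subtracting a small positive multiple of $\varphi$ from $g$, it is negative at the center and still positive on the circle. By (F3), $V$ has these signs with positive probability.

On that event, $W(\cdot,1)$ has a local maximum on the left horizontal radius. Its curve is confined to the disc, so it is a loop. The second shift in (F3) makes this point a modulus maximum. Thus modulus maxima that do not propagate have positive intensity. $\square$

**Proof of Theorem 3.2.** Center at $x_0$ and rescale by $h_n$. We have $h_n^{\alpha+1/2}=\tau$, and $\varphi$ annihilates polynomials of degree at most $r$. Hence
$$U_n(x,s):=\tau^{-1}V_Y(x_0+h_nx,\,h_ns)=V(x,s)+V_{\rho_n}(x,s)+s^{\alpha+1/2}v(x/s).$$
Here $V$ is the field of a standard white noise, and
$$\rho_n(u)=h_n^{-\alpha}\big(f(x_0+h_nu)-P(h_nu)-F(h_nu)\big).$$
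Put $S_n=s_n/h_n$ and $a=\max(1,|y_-|,|y_+|)$. Since $s_n\to0$, Assumption 3.1 gives numbers $e_n\to0$ such that
$$|\rho_n(u)|\le e_n|u|^\alpha\qquad\text{for }0<|u|\le(a+1)S_n.\tag{A.5}$$
Fix $\eta>0$.

*Signs along two rays.* The processes $t\mapsto V(y_\pm e^t,e^t)$ are stationary, and their absolute values have integrable suprema on unit intervals. So they are almost surely $o(t)$ as $t\to\infty$. By (A.5), $V_{\rho_n}(y_\pm s,s)=\mathcal O(e_ns^{\alpha+1/2})$ uniformly for $s\le S_n$. There is therefore an integer $j_0$ such that, for large $n$ and with probability at least $1-\eta$,
$$U_n(y_-s,s)<0<U_n(y_+s,s)\qquad\text{for }2^{j_0}\le s\le S_n.\tag{A.6}$$

*Bridges.* By Lemma 6, there is $j_1$ such that, with probability at least $1-\eta$, the field $V$ has a positive bridge and a negative bridge at scales among $2^{j_0},\dots,2^{j_1}$. This event depends on the noise in a bounded interval. On that interval $\rho_n\to0$ in $L^2$, by (A.5). By (F3), for large $n$ the field $V+V_{\rho_n}$ has such bridges with probability at least $1-2\eta$.

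*Two walls.* Suppose that both events occur and that $S_n>2^{j_1}$. Put $K=(a+w)2^{j_1}$, and let $\delta>0$ be small.

Build a path from $(y_+S_n,S_n)$ to the height $\delta$ as follows. Go down the ray $x=y_+s$ to the scale of the positive bridge, move right along its top segment, and follow its right descent. On the first part, $U_n>0$ by (A.6). On the other two parts, $V+V_{\rho_n}>0$ and $x/s\ge y_+$, so $U_n>0$ by Assumption 3.2.

The left descent of the negative bridge gives in the same way a path from $(y_-S_n,S_n)$ to the height $\delta$ on which $U_n<0$. The two paths are disjoint. We may take them simple and stop them on first reaching the height $\delta$.

Together with $I=[y_-S_n,y_+S_n]\times\{S_n\}$ and a segment at height $\delta$, they bound a Jordan domain. At heights at most $2^{j_1}$ its boundary lies in $|x|\le K$, and hence so does the domain.

*Conclusion.* Almost surely the zeros of $U_n$ on $I$ are simple. By (A.6), their number is odd.

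Follow the curve downward from one of these zeros. It cannot cross the walls, and $\delta$ is arbitrary. So either it first returns to the height $S_n$ at another zero in $I$, or it never returns to this height. In the second case, Theorem 3.1(i) shows that it converges to a foot, and this foot lies in $[-K,K]$.

The returning paths match their endpoints in pairs. As the number of zeros is odd, at least one path does not return. Thus $\liminf_nP(A_n(K))\ge1-3\eta$, which proves the theorem. $\square$
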